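# Memory–Travel Trade-offs for Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Lipschitz bandits admit near-optimal regret with $O(1)$ stored arms, because an algorithm can scan the action space again instead of remembering it. We study what this costs in *travel*, the expected total distance between consecutive arms. Our main result concerns ridge instances on $[0,1]^d$, $d\ge2$, whose suboptimality grows at least linearly with the distance from an unknown curve of bounded length. With $W\gtrsim\log T$ bits and regret $\kappa T^{2/3}$, where $\log^3T\le\kappa\le T^{1/12}$, the optimal worst-case travel is
$$\Theta\Big(\log T+\ell\log\big(1+\tfrac{\ell}{\log\kappa}\big)\Big),\qquad \ell=\log\big(2+T^{1/3}/W\big).$$
So when travel on ridges is limited to a large constant times $\log T$, a learner with $T^{1/3}$ bits achieves regret $\tilde O(T^{2/3})$, while $T^{1/3-\Omega(1)}$ bits force regret $T^{2/3+\Omega(1)}$. We also find the travel needed for near-optimal regret at each zooming dimension $z$, taken in its near-optimality form. It is $\Theta(\log\log T)$ if $z<1$ or $d=1$, $\Theta(\log T\log\log T)$ if $z=1<d$, and $\tilde\Theta(T^{(z-1)/(z+2)})$ if $z>1$. One algorithm with two stored arms and $O(T)$ time attains all three rates.

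## 1 Introduction

In a Lipschitz bandit problem, a learner repeatedly chooses a point of a metric space and receives a noisy reward whose mean is a Lipschitz function of that point. Adaptive discretization achieves regret $\tilde O(T^{(z+1)/(z+2)})$, where the zooming dimension $z$ measures how many arms are nearly optimal (Kleinberg et al., 2019; Bubeck et al., 2011).

The classical algorithms keep statistics for every region they have explored. *Efficient Algorithms for Lipschitz Bandits* (Anonymous, 2024) proposes the MBAD algorithm, which targets the same regret with two stored arms and $O(T)$ time. It traverses a tree of cubes from scratch in each of $O(\log T/\log\log T)$ phases. Zhu & Huang (2025) show that $\Theta(\log T)$ bits are necessary and sufficient for this regret. In regret, time and space, forgetting thus appears almost free.

These measures ignore the repeated traversals. When an arm is the position of a sensor or the setting of a machine, each traversal is a physical journey. We ask how far the repetition can be reduced, and how much of it is caused by the lack of memory. Phases are not defined for a general algorithm, so we measure the distance it travels.

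**Table 1: Travel in Lipschitz bandits.** Here $R_z=T^{(z+1)/(z+2)}$, and "any" means every memory size above a constant times $\log T$ bits.

| Result | Instances | Regret | Memory | Travel |
|---|---|---|---|---|
| Chen & Al Kontar (2024) | all | $\tilde O(R_d)$ | unrestricted | $\tilde O(T^{1-1/d})$ |
| Zhu & Huang (2025) | dimension $z$ | $\tilde O(R_z)$ | $O(\log T)$ bits | not considered |
| Theorem 1 | $z<1$ or $d=1$ | $\tilde O(R_z)$ | any | $\Theta(\log\log T)$ |
| Theorem 1 | $z=1<d$ | $\tilde O(R_z)$ | any | $\Theta(\log T\log\log T)$ |
| Theorem 1 | $z>1$ | $\tilde O(R_z)$ | any | $\tilde\Theta(T^{(z-1)/(z+2)})$ |
| Theorem 2 | ridges, $d\ge2$ | $\kappa T^{2/3}$ | $W$ bits | $\Theta(\log T+\ell\log(1+\ell/\log\kappa))$ |

### 1.1 Our Contributions

Theorem 2 determines the joint trade-off between regret, memory and travel on ridges, up to a constant factor in travel, for $\log^3T\le\kappa\le T^{1/12}$ and $W\gtrsim\log T$. Two facts drive the lower bound. Low regret forces the learner to revisit most near-optimal regions in each of several disjoint time windows. A ridge can also carry small side branches at many scales, which are cheap to visit with a map and expensive to find without one. A learner with little memory pays for the search in every window.

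Theorem 1 gives the optimal travel when only the zooming dimension is bounded. Its algorithm has the regret, time and space orders stated for MBAD, does not know $z$, and uses $O(\log\log T)$ phases. The delicate case is $z=1<d$, where we choose the pruning threshold by random sampling.

Theorem 3 considers a finer, instance-by-instance regret benchmark. On the interval the optimal travel becomes $\Theta(\log T/\log\log T)$, which matches the phase count of MBAD. On ridges it is $\Theta(\log T)$ with unrestricted memory and $\Theta(\log^2T/\log\log T)$ with logarithmic memory.

### 1.2 Related Work

**Lipschitz bandits and movement.** Koren et al. (2017) add a metric movement cost to the regret of adversarial bandits. Chen & Al Kontar (2024) bound travel separately, by routing each batch of the algorithm of Feng et al. (2022) along a short tour. For finitely many arms, Simchi-Levi & Xu (2019) characterize regret under a switching budget and show that near-optimal regret needs $\Omega(\log\log T)$ switches. Our time windows follow the doubly exponential grids of this literature (see also Perchet et al., 2016), and our perturbations are the usual bumps of Kleinberg (2004). That a one-dimensional Cantor set costs constant tour length per scale is classical; see Jones (1990).

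**Memory-efficient learning.** Agarwal et al. (2022) trade regret against passes over a stream of unstructured arms. The closest bandit lower bounds combine memory with batching. Huang et al. (2026) treat finitely many arms, using a stopped change of measure like the one in Lemma 3. Lyu & Huang (2026) prove that near-minimax Lipschitz regret with $B$ batches needs $(B-1)W=\tilde\Omega(T^{d/(d+2)})$. Our learner may adapt after every pull, so these bounds do not constrain it.

Repeated depth-first search is the iterative deepening of Korf (1985). Travel and space also interact in explorable heap selection (Karp et al., 1986), for which Borst et al. (2023) use random pivots and prove a small-space lower bound. Lemma 2 uses a weighted form of the principle that few elements beat the best of a random sample (Clarkson & Shor, 1989).

## 2 Problem Setup and Preliminaries

**Notations.** We write $|\cdot|$ for the $\ell_\infty$ norm and $\log$ for the base-two logarithm. The horizon $T$ is sufficiently large throughout. Hidden constants depend only on parameters declared fixed, and never on $T$, $W$ or $\kappa$.

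### 2.1 Problem Setup

The arm space is $\mathcal X=[0,1]^d$. Pulling $x$ gives an independent reward in $[0,1]$ with mean $\mu(x)$, where $\mu$ is 1-Lipschitz. Let $x^*$ be a maximizer, $\mu^*=\mu(x^*)$ and $\Delta=\mu^*-\mu$. The regret and the travel are
$$\mathbb E\sum_{t=1}^T\Delta(x_t)\qquad\text{and}\qquad\mathbb E\sum_{t=2}^T|x_t-x_{t-1}|.$$

A *$W$-bit learner* carries one of $2^W$ states from each round to the next, starting from a fixed state. Its arm is a function of the state, the round number and a random seed. Its next state may also depend on the reward. The clock, the seed and computation within a round are free. Storing $M$ arms and their statistics to polynomial precision takes $O(M\log T)$ bits.

### 2.2 Zooming Dimension and Ridges

Let $N_\mu(r)$ be the least number of sets of diameter at most $r$ that cover $\{\Delta\le r\}$. Define
$$\mathcal F(z,C)=\{\mu:\ N_\mu(r)\le Cr^{-z}\text{ for all }0<r\le1\}.$$
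This is the near-optimality form of the zooming dimension. Anonymous (2024) covers only the shells $\{r/2\le\Delta<r\}$, which gives a larger class. Our lower bounds therefore hold under both definitions. Our upper bounds use the one above.

An instance is a *ridge*, written $\mu\in\mathcal R(C)$, if some curve $\gamma$ of length at most $C$ satisfies $\Delta(x)\ge\operatorname{dist}(x,\gamma)/C$ for all $x$. The learner does not know $\gamma$. Taking an $r$-net of $\gamma$ shows that $\mathcal R(C)\subseteq\mathcal F(1,C')$ for some $C'=C'(d,C)$.

The dyadic cubes form a tree with root $\mathcal X$. A node $Q$ of level $j$ has side $r_Q=2^{-j}$ and lowest corner $x_Q$. The *weight* of a set of nodes is the sum of their sides. Call $Q$ *good* if $\Delta(x_Q)\le18r_Q$. A set of diameter $2^{5-j}$ contains at most $33^d$ corners of level $j$, so
$$\#\{\text{good nodes of level }j\}\le33^dN_\mu(2^{5-j}).\tag{1}$$
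On $\mathcal F(z,C)$ this is $O(2^{zj})$.

## 3 Warm Up: Travel and the Zooming Dimension

**Algorithm overview.** A depth-first traversal travels at most twice the weight of the nodes it visits. At $z=1$ each level can have constant weight, so adding one level per traversal can cost $\log^2T$ in total. Adding many levels at once is risky. Until the learner knows $\mu^*$ accurately, it may search a flat suboptimal region exhaustively and travel a polynomial distance. We avoid this by first guessing how high the pruning threshold should be.

**Exploration strategies.** The algorithm stores the current node, an incumbent arm $y$, and a lower confidence bound $v$ for $y$. To *probe* $Q$, it pulls $x_Q$ exactly $r_Q^{-2}\lceil2\ln T\rceil$ times, rounds each reward to $\{0,1\}$ without bias, and computes the average $\hat\mu_Q$. If $\hat\mu_Q-r_Q>v$, it sets $(y,v)\leftarrow(x_Q,\hat\mu_Q-r_Q)$.

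> **Algorithm 1: Walk$(J,u,m)$**
>
> Traverse the tree in preorder, taking children in lexicographic order. Probe each visited node $Q$. Visit its children if and only if its level is below $J$ and $\hat\mu_Q+mr_Q\ge u$.

> **Algorithm 2: Sampled Deepening** (input $T,d$; halts after $T$ pulls)
>
> Set $J\leftarrow0$, $y\leftarrow\mathbf 0$, $v\leftarrow0$, $\Gamma\leftarrow1$. Repeat the following *phase*.
>
> 1. *Census.* Set $u\leftarrow v$ and run Walk$(J,u,6)$. Summing over its nodes, set $\Gamma\leftarrow\max\{\Gamma,\sum1/r_Q\}$ and $b\leftarrow1+\sum r_Q$.
> 2. Set $\rho\leftarrow T2^{-J}/\Gamma$. If $\rho\le1$, play $y$ until the end.
> 3. Set $k\leftarrow\max\big\{1,\big\lfloor\min\{J/d,\ (\log\rho)/(2d+4)\}\big\rfloor\big\}$. Call the nodes of levels $J+1,\dots,J+k$ *deep*.
> 4. Repeat the following *attempt* until one ends with $v\ge g-3\cdot2^{-J-k}$.
>    - Set $g\leftarrow u$.
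>    - If $d\ge2$, run Walk$(J,u,4)$. After probing a node of level $J$, sample each of its deep descendants $Q$ independently with probability $r_Q/b$. Probe each sampled $Q$ at once and set $g\leftarrow\max\{g,\hat\mu_Q+9r_Q\}$.
>    - Run Walk$(J+k,g,2)$, and set $b\leftarrow\min\{2b,T\}$.
> 5. Set $J\leftarrow J+k$.

**Theoretical result.** Define
$$\psi(T)=\begin{cases}\log\log T,& z<1\text{ or }d=1,\\ \log T\,\log\log T,& z=1<d,\\ T^{(z-1)/(z+2)},& z>1.\end{cases}$$

**Theorem 1.** *Fix $d\ge1$, $z\in[0,d]$, $C\ge18^d$ and $a\ge3$.*

*(i) Algorithm 2 stores two arms, uses $O(\log T)$ bits in total, and takes $O(T)$ word operations and biased coin tosses. On every instance in $\mathcal F(z,C)$, its regret is at most $R_z\log^3T$ and its travel is $O(\psi(T))$.*

*(ii) Every learner with regret at most $R_z\log^aT$ throughout $\mathcal F(z,C)$ has travel $\Omega(\psi(T))$ on some instance in this class, whatever its memory.*

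*For $z>1$, both travel bounds hold up to polylogarithmic factors.*

The proof is in Appendix A. Sampling in proportion to weight ensures that the deep nodes surviving the guess $g$ have expected weight at most $b$. Once $b$ exceeds the weight of the good nodes by a constant factor, the guess is unlikely to exceed $\mu^*$.

## 4 The Trade-off on Ridges

**Construction overview.** Memory does not improve the rates of Theorem 1, because the hard instances are expensive to tour even when they are known. A known ridge can be toured at constant cost. We construct ridges that cost $\Omega(\ell)$ to rediscover from any $W$-bit summary.

**Hard instances.** Let $\ell=\log(2+T^{1/3}/W)$ be large, and put $n=\lfloor\ell/8\rfloor$. The *scales* are the $n$ smallest integers $i$ with $4^i\ge32nW$. Write $r_i=4^{-i}$. Scale $i$ has $4^i$ *slots*, namely the segments
$$[qr_i,\ qr_i+r_i/4]\times\{r_i\}\times\{0\}^{d-2},\qquad q=0,\dots,4^i-1.$$
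Form $G_i=\lfloor4^i/n\rfloor$ disjoint groups of $n$ slots at scale $i$. Independently in each group, declare one uniformly random slot *occupied*. Let $K$ be the union of all occupied slots, let $S=[0,1]\times\{0\}^{d-1}$, and set
$$\mu_K(x)=\frac12-\min\Big\{\frac{\operatorname{dist}(x,S)}{32},\ \frac{\operatorname{dist}(x,K)}2\Big\}.\tag{2}$$
A curve that follows $S$ and makes a round trip along each occupied slot has length at most $1+\sum_i\frac52r_iG_i\le\frac72$. Hence $\mu_K\in\mathcal R(32)$.

**Using the memory.** The matching algorithm explores the tree level by level for as long as the surviving nodes fit in memory. It then runs Algorithm 2 with these nodes as roots.

**Theoretical result.** Let $L^*(T,W,\kappa)$ be the infimum of the worst-case travel on $\mathcal R(C)$, over all $W$-bit learners whose regret is at most $\kappa T^{2/3}$ throughout $\mathcal R(C)$.

**Theorem 2.** *Fix $d\ge2$ and $C\ge32$. There is a constant $c_0$ such that, for all $W\ge c_0\log T$ and $\log^3T\le\kappa\le T^{1/12}$,*
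$$L^*(T,W,\kappa)=\Theta\Big(\log T+\ell\log\big(1+\tfrac{\ell}{\log\kappa}\big)\Big),\qquad\ell=\log\big(2+T^{1/3}/W\big).$$

The proof is in Appendix B. The first term pays for finding the ridge once. The second is the cost of finding its forgotten part again, multiplied by the number of times this must be done.

**Corollary.** *Fix $d\ge2$, $C\ge32$, $\eta\in(0,1/3)$ and a sufficiently large $A$. Consider learners whose travel is at most $A\log T$ throughout $\mathcal R(C)$. One such learner with $T^{1/3}$ bits has regret at most $T^{2/3}\log^3T$ on this class. Every such learner with at most $T^{1/3-\eta}$ bits has worst-case regret above $T^{2/3+\delta}$, for a constant $\delta>0$.*

Indeed, $\ell=O(1)$ in the first case. In the second, apply Theorem 2 with $W=\lfloor T^{1/3-\eta}\rfloor$ and $\kappa=T^\delta$. The required travel is $\Omega(\eta\log(1+\eta/\delta)\log T)$, which exceeds $A\log T$ for small $\delta$.

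## 5 A Finer Regret Benchmark

The zooming dimension summarizes all scales in one number. The usual analysis of zooming gives, up to logarithms, the finer regret bound
$$\Phi(\mu)=\min_{J\ge0}\Big\{T2^{-J}+\sum_{j=0}^J2^jN_\mu(2^{-j})\Big\}.$$
Fix $a\ge5$. Call a learner *instance-adaptive* on a class if its regret is at most $\Phi(\mu)\log^aT$ on every member $\mu$.

**Theorem 3.** *Let $W\ge c_0\log T$ for a sufficiently large constant $c_0$. The optimal worst-case travel of instance-adaptive learners is as follows.*

*(i) On all 1-Lipschitz instances with $d=1$, it is $\Theta(\log T/\log\log T)$ for every such $W$.*

*(ii) Fix $d\ge2$, $C\ge32$ and $\eta\in(0,1/3)$. On $\mathcal R(C)$, it is $\Theta(\log^2T/\log\log T)$ if $W\le T^{1/3-\eta}$, and $\Theta(\log T)$ with unrestricted memory.*

The proof is in Appendix C. The finer benchmark shortens the time windows, so more of them fit in the horizon.

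## 6 Conclusion and Discussion

Constant arm memory is compatible with the optimal order of travel on each class $\mathcal F(z,C)$, up to polylogarithmic factors when $z>1$. On ridges it is not, and under a logarithmic travel budget the resulting loss in regret is polynomial.

Our travel bounds are in expectation, and we have not optimized their dependence on $d$ and $C$. The algorithm for Theorem 2 knows $C$ and computes short tours, so we do not claim linear time for it. The exact logarithmic factors for $z>1$ remain open.

## References

Agarwal, A., Khanna, S., and Patil, P. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.

Anonymous. Efficient algorithms for Lipschitz bandits. Submitted to *NeurIPS*, 2024.

Borst, S., Dadush, D., Huiberts, S., and Kashaev, D. A nearly optimal randomized algorithm for explorable heap selection. *IPCO*, 2023.

Bubeck, S., Munos, R., Stoltz, G., and Szepesvári, C. X-armed bandits. *JMLR*, 2011.

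Chen, Q. and Al Kontar, R. The traveling bandit: A framework for Bayesian optimization with movement costs. arXiv:2410.14533, 2024.

Clarkson, K. and Shor, P. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

Feng, Y., Huang, Z., and Wang, T. Lipschitz bandits with batched feedback. *NeurIPS*, 2022.

Huang, R., Lyu, Z., Zhu, X., and Huang, Z. Few batches or little memory, but not both. arXiv:2603.13742, 2026.

Jones, P. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 1990.

Karp, R., Saks, M., and Wigderson, A. On a search problem related to branch-and-bound procedures. *FOCS*, 1986.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

Kleinberg, R., Slivkins, A., and Upfal, E. Bandits and experts in metric spaces. *J. ACM*, 2019.

Koren, T., Livni, R., and Mansour, Y. Multi-armed bandits with metric movement costs. *NIPS*, 2017.

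Korf, R. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence*, 1985.

Lyu, Z. and Huang, Z. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Ann. Statist.*, 2016.

Simchi-Levi, D. and Xu, Y. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

Zhu, X. and Huang, Z. Lipschitz bandits in optimal space. *ICLR*, 2025.

## A Proof of Theorem 1

Write $\epsilon=T^{-1/(z+2)}$, so that $R_z=T\epsilon$.

### A.1 Upper Bound

**Clean event.** By Hoeffding's inequality, a probe errs by more than $r_Q$ with probability at most $2T^{-4}$. In all upper bounds we analyze the process in which each $\hat\mu_Q$ is clipped to within $r_Q$ of $\mu(x_Q)$. It differs from the true process with probability at most $2T^{-3}$, which changes regret and travel by $o(1)$. In the clipped process, $v\le\mu(y)$ always holds.

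**Lemma 1.** *A call Walk$(J,u,m)$ with $m\ge2$ has the following properties.*

*(a) Every visited non-root node satisfies $\mu(x_Q)\ge u-(2m+3)r_Q$.*

*(b) If $\mu(x)\ge u-(2m-4)2^{-J}$, it visits every node of level at most $J$ containing $x$.*

*(c) It visits every node of level at most $J$ that can be visited by a call with threshold at least $u$ and margin at most $m-2$.*

*(d) Starting and ending at the origin, it travels at most twice the weight of its nodes. If $d=1$, it travels at most $2$.*

*Proof.* (a) The parent $P$ satisfies $\mu(x_P)\ge u-(m+1)r_P$. Now use $r_P=2r_Q$ and $|x_P-x_Q|\le r_Q$.

(b) A node $P\ni x$ of level below $J$ has $r_P\ge2^{1-J}$. So $\hat\mu_P\ge\mu(x)-2r_P\ge u-mr_P$, and $P$ is expanded.

(c) A node $P$ expanded by the other call has $\mu(x_P)+(m-1)r_P\ge u$, so it passes this call's test.

(d) An Euler tour uses each tree edge twice, and the edge into $Q$ has length at most $r_Q$. For $d=1$, the corners are nondecreasing in preorder. ∎

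**Invariant.** Every phase starts with $v\ge\mu^*-3\cdot2^{-J}$. This is trivial for $J=0$. If an attempt has $g\le\mu^*$, then by (b) it probes a level-$(J+k)$ node containing $x^*$. This gives $v\ge\mu^*-3\cdot2^{-J-k}$ and ends the loop. If the loop ends with $g>\mu^*$, the same inequality follows from the stopping condition.

**Nodes probed in a phase.** By (a) and the invariant, all census nodes are good. Hence $\Gamma=O(2^{(z+1)J})$ by (1).

Consider a phase with $\rho>1$, and let $D$ be the set of deep descendants of its level-$J$ census nodes. By (c), every node probed in the phase is a census node or lies in $D$. Nodes of $D$ have $\Delta(x_Q)\le19\cdot2^{-J}$, and at most $\Gamma2^{-J}2^{di}$ of them have level $J+i$. Step 3 ensures
$$dk\le J+d,\qquad 2^{(d+2)k}\le2^{d+2}\sqrt\rho,\qquad k\ge\min\Big\{\frac J{2d},\frac{\log\rho}{4d+8}\Big\}.\tag{3}$$
Also $J<\log T$, so all levels are $O(\log T)$.

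Let $\Lambda$ be one plus the weight of the good nodes in the census and in $D$. By (1), $\Lambda=O(1)$ for $z<1$, and $\Lambda=O(J+1)$ for $z=1$.

For $z>1$, we also use that the census has at most $\Gamma2^{-j}\le T4^{-j}$ nodes of level $j$. By (3), $D$ has at most $T4^{-J}2^{dk}/\rho=O(T4^{-j})$ nodes of level $j$. Therefore
$$\Lambda=O\Big(\sum_j2^{-j}\min\{2^{zj},T4^{-j}\}\Big)=O\big(T^{(z-1)/(z+2)}\big).\tag{4}$$
In every case $\Lambda\le T/4$.

**Lemma 2.** *Given the history through its census, a phase with $\rho>1$ has expected travel $O(\Lambda)$ and makes $O(\log T)$ attempts in expectation.*

*Proof.* For $d=1$ we have $g=u\le\mu^*$, so there is one attempt and the travel is $O(1)$.

Let $d\ge2$ and consider an attempt with parameter $b$. Toss the coins of all deep nodes at its start. Since $b$ is at least the census weight, moves among levels up to $J$ cost $O(b)$. For the same reason, the expected number of sampled nodes is at most
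$$\sum_{Q\in D}\frac{r_Q}b\le\sum_{i=1}^k2^{(d-1)i}\le2^{dk}\le2^{J+d}.$$
Each needs a detour of length at most $2^{1-J}$, so the detours cost $O(1)$ in expectation.

Put $\phi(Q)=\mu(x_Q)+7r_Q$. List the deep nodes with $\phi(Q)\ge u$ as $Q_1,Q_2,\dots$ in nonincreasing order of $\phi$, and let $p_i=r_{Q_i}/b$. Each has $\mu(x_{Q_i})\ge u-4\cdot2^{-J}$, so by (b) the sampling walk reaches its level-$J$ ancestor.

If $Q_i$ is sampled, then $g\ge\mu(x_{Q_i})+8r_{Q_i}>\phi(Q_i)$. By (a), the last walk of the attempt visits a deep node only if $\phi(Q)\ge g\ge u$. So it visits only listed deep nodes, and it visits $Q_i$ only if none of $Q_1,\dots,Q_{i-1}$ was sampled. The expected weight of its deep nodes is thus at most
$$b\sum_ip_i\prod_{l<i}(1-p_l)\le b.$$
By (d), the attempt has expected travel $O(b)$.

The attempt fails only if $g>\mu^*$. This requires a sampled node with $\Delta(x_Q)<10r_Q$, which is a good node of $D$. The failure probability is therefore at most $\Lambda/b$.

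Initially $b\le\Lambda$. There are $O(\log T)$ attempts with $b<4\Lambda$, and their costs sum to $O(\Lambda)$. Each later attempt fails with probability at most $1/4$, while $b$ at most doubles. These attempts cost $O(\Lambda\sum_i2^i4^{-i})=O(\Lambda)$, and their expected number is $O(1)$. ∎

**Travel.** Each non-final phase raises $J$ by $k\ge1$ and lowers $\log\rho$ by at least $k$. By (3), it either multiplies $J$ by at least $1+\frac1{2d}$ or multiplies $\log\rho$ by at most $1-\frac1{4d+8}$. Both quantities are $O(\log T)$, so there are $O(\log\log T)$ phases.

The final census obeys the same weight bounds as $\Lambda$. For $z>1$ this is because at most $1+T4^{-j}$ probes of level $j$ can start within the horizon. The move to $y$ costs at most $1$. Lemma 2 now gives the travel bounds for $d\ge2$. For $d=1$, every phase costs $O(1)$ by Lemma 1(d).

**Regret.** There are four contributions.

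- Probes of good nodes with $r_Q<\epsilon$ cost at most $18T\epsilon$ over the entire run.
- Probes of other good nodes cost $O(\log T\sum_{2^j\le1/\epsilon}2^{(z+1)j})=O(R_z\log T)$ per walk.
- Probes in $D$ cost $O(\Gamma2^{(d+2)k}\log T)$ per attempt. This is $O(R_z\log T)$ by (3), because
$$\Gamma\sqrt\rho\le\Gamma\rho^{\frac{z+1}{z+2}}=\big(\Gamma2^{-(z+1)J}\big)^{\frac1{z+2}}R_z=O(R_z).$$
- At termination, $T2^{-J}\le\Gamma=O(2^{(z+1)J})$, so $2^{-J}=O(\epsilon)$. By the invariant, playing $y$ costs $O(R_z)$.

The expected number of walks is $O(\log T\log\log T)$. The regret is thus $O(R_z\log^2T\log\log T)=o(R_z\log^3T)$.

**Time and space.** The next node of a traversal is determined by the current node and its test, so no stack is needed. There are $O(1)$ variables, each of $O(\log T)$ bits. In a sampling walk, a level-$J$ node receives at least $4^J$ pulls and has $O(2^{dk})=O(2^J)$ deep descendants. Navigation and coin tosses therefore take amortized constant time per pull. This proves (i).

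### A.2 Lower Bound

All lower bounds use Bernoulli rewards. Let $\mu$ be $\frac12$-Lipschitz with values in $[\frac14,\frac12]$. For $\mu(y)=\frac12$ and $0<h\le\frac1{16}$, define the *bump*
$$\mu_{y,h}(x)=\max\{\mu(x),\ \tfrac12+h-|x-y|\}.$$
It is 1-Lipschitz, exceeds $\mu$ by at most $h$, and equals $\mu$ outside $B_y=\{x:|x-y|<2h\}$. Its gap function is
$$\min\{h+\tfrac12-\mu(x),\ |x-y|\},\tag{5}$$
which is at least $h$ outside $B_y$.

**Lemma 3.** *Let $Y\subseteq\{\mu=\frac12\}$ be nonempty, with pairwise distances at least $8h$. Suppose a learner has regret at most $R$ on each $\mu_{y,h}$, $y\in Y$, where $1/h\le R\le hT/18$. Let $\tau=\lfloor18R/h\rfloor$, and let $0\le s\le2^{-13}|Y|h^{-2}$ be an integer. Then under $\mu$, with probability at least $\frac12$, the learner plays in more than half of the balls $B_y$ during the window of rounds $(s,\tau]$.*

*Proof.* Let $m=\lceil2^{-10}h^{-2}\rceil$, and let $E_y$ be the event that $B_y$ receives fewer than $m$ pulls by round $\tau$. On $E_y$, at least $\tau-(m-1)\ge16R/h$ pulls fall outside $B_y$. So $E_y$ has probability at most $\frac1{16}$ under $\mu_{y,h}$.

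Stop the interaction just before it reveals the $m$-th reward from $B_y$, or after round $\tau$ if that comes first. The stopped transcript determines $E_y$. Each of its at most $m-1$ rewards from $B_y$ contributes at most $\frac{16}3h^2$ to the KL divergence between the two instances, and other rewards contribute nothing. The divergence is at most $\frac1{192}$. By Pinsker's inequality, $E_y$ has probability at most $\frac18$ under $\mu$.

By Markov's inequality, with probability at least $\frac12$, at most $|Y|/4$ of the events $E_y$ occur. The balls are disjoint, so at most $s/m\le|Y|/8$ of them receive $m$ pulls by round $s$. The remaining balls, at least $\frac58|Y|$ in number, are played in $(s,\tau]$. ∎

**Disjoint windows.** Suppose that $R=\kappa R_z$, that sets with $|Y|\ge\beta h^{-z}$ are available for some $\beta\le1$, and that $\kappa\ge2^{18}/\beta$. For $p\ge0$ set
$$w_p=\kappa^{2(z+3)^p},\quad h_p=w_p\epsilon,\quad s_p=\Big\lfloor\frac{\beta T}{2^{13}w_p^{z+2}}\Big\rfloor,\quad\tau_p=\Big\lfloor\frac{18\kappa T}{w_p}\Big\rfloor.\tag{6}$$
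Then $1/h_p\le R\le h_pT/18$, so Lemma 3 applies whenever $h_p\le\frac1{16}$. Since $w_{p+1}\ge\kappa^2w_p^{z+2}$, we have $\tau_{p+1}\le s_p$. The windows are therefore disjoint.

**Cantor instances.** Let $\lambda=2^{-d/z}\le\frac12$, with $\lambda=0$ if $z=0$. Put
$$K=\Big\{(1-\lambda)\sum_{l\ge1}\lambda^{l-1}\omega_l:\ \omega_l\in\{0,1\}^d\Big\},\qquad\mu=\frac12-\frac14\operatorname{dist}(\cdot,K).$$
For $0<r\le1$, at most $2^dr^{-z}$ cubes of side $r$ cover $K$. By (5), the set $\{\Delta\le r\}$ lies within $4r$ of $K$, both for $\mu$ and for its bumps. All these instances therefore belong to $\mathcal F(z,18^d)$.

For $h\le\sqrt\epsilon$, let $i$ be the largest integer with $\lambda^i\ge8h$, and take $i=1$ if $z=0$. Let $Y$ consist of the points with $\omega_l=0$ for $l>i$. Then $|Y|=2^{di}\ge2^{-4d}h^{-z}$. Two points of $Y$ whose digits first differ at position $l$ are at distance at least
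$$(1-2\lambda)\lambda^{l-1}+\lambda^i\ge8h.\tag{7}$$

Apply (6) with $\beta=2^{-4d}$ and $\kappa=\log^aT$. There are $\Omega(\log\log T)$ indices with $h_p\le\sqrt\epsilon$. In each such window, more than half of the balls are played with probability at least $\frac12$. We bound the travel in the window on this event.

*Case $z<1$ or $d=1$.* Pair the points of $Y$ by flipping the first coordinate of $\omega_1$. Both balls of some pair are played, so the travel is at least $1-\lambda-4h\ge\frac14$.

*Case $z=1<d$.* Here $\lambda=2^{-d}\le\frac14$. Order the played balls by their first visit in the window. By (7), consecutive balls whose centers first differ at position $l$ are at distance at least $\frac12\lambda^{l-1}\ge\frac12\sum_{j=l}^i\lambda^j$. For each $1\le j\le i$, more than $2^{dj}/2$ prefixes of length $j$ occur, so at least $2^{dj}/2$ consecutive pairs have $l\le j$. The travel is at least
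$$\sum_{j=1}^i\frac{\lambda^j}2\cdot\frac{2^{dj}}2=\frac i4=\Omega(\log T).$$

*Case $z>1$.* The balls are $4h$ apart, so the window $p=0$ alone costs at least $2h_0|Y|=\Omega((\kappa^2\epsilon)^{1-z})$.

Taking expectations and summing over windows proves (ii). ∎

## B Proof of Theorem 2

### B.1 Lower Bound

Consider the random instance (2), with $\ell$ larger than an absolute constant. By (5), its bumps at points of $K$ also belong to $\mathcal R(32)$. Every scale satisfies $G_i\ge32W$ and $G_i\ge4^i/(2n)$. Since $1/W\ge2^{\ell-1}T^{-1/3}$, it also satisfies
$$r_i\ge\frac{4^{-n}}{32nW}\ge\frac{2^{3\ell/4}T^{-1/3}}{64n}\ge16\cdot2^{\ell/2}T^{-1/3}.\tag{8}$$

The *zone* of a scale-$i$ slot is the set of points within $r_i/8$ of it. The learner *touches* a zone by playing in it. We need two geometric facts.

First, distinct zones of scales $i$ and $i'$ are at distance at least $(r_i+r_{i'})/4$. For $i=i'$, the first coordinates differ by at least $r_i/2$. For $i<i'$, the second coordinates differ by at least $\frac78r_i-\frac98r_{i'}$, and $r_i\ge4r_{i'}$. So a path touching at least two zones has length at least
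$$\frac14\sum_ir_i\cdot\#\{\text{zones of scale }i\text{ touched}\}.\tag{9}$$

Second, whether a slot $\sigma$ is occupied affects $\mu_K$ only inside its zone. Indeed, $\operatorname{dist}(x,S)\le r_i+\operatorname{dist}(x,\sigma)$, so $\operatorname{dist}(x,\sigma)/2<\operatorname{dist}(x,S)/32$ forces $\operatorname{dist}(x,\sigma)<r_i/15$.

**Lemma 4.** *Fix a $W$-bit learner, a scale $i$ and a window $(s,\tau]$. Consider the event that, during the window, it touches at least $G_i/2$ occupied zones of scale $i$ but at most $nG_i/32$ zones of scale $i$ in total. Over the choice of $K$ and the run under $\mu_K$, this event has probability at most $2^{W-G_i}\le\frac14$.*

*Proof.* Generate the reward of round $t$ as $\mathbf 1\{U_t\le\mu_K(x_t)\}$, with independent uniform variables $U_t$. Condition on these variables, the seed, and the occupancy at all other scales. The occupancy at scale $i$ keeps its original distribution.

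Fix a memory state and start the learner from it at round $s+1$. By the second geometric fact, this run is a deterministic decision tree. On first touching a zone of scale $i$, it asks whether that slot is occupied.

Put $q=\lfloor nG_i/32\rfloor$ and $f=\lceil G_i/2\rceil$. On the event in question, the first $f$ positive answers occur among the first $q$ questions. There are at most $\binom qf$ choices for their positions. Each choice determines a path in the decision tree, and hence $f$ specific slots. These slots are all occupied with probability at most $n^{-f}$. For this starting state, the event therefore has probability at most
$$\binom qfn^{-f}\le\Big(\frac{eq}{fn}\Big)^f\le\Big(\frac e{16}\Big)^f\le2^{-G_i}.$$
The actual run continues from one of $2^W$ states, so a union bound completes the proof. ∎

**Lemma 5.** *Let $h\le2^{\ell/2}T^{-1/3}$, $\beta=1/(64n)$ and $1/h\le R\le hT/18$. Suppose a $W$-bit learner has regret at most $R$ on every height-$h$ bump of every $\mu_K$ at a point of $K$. Let $\tau=\lfloor18R/h\rfloor$, and let $0\le s\le2^{-13}\beta h^{-3}$ be an integer. Then its expected travel within $(s,\tau]$ under $\mu_K$, averaged over $K$, is at least $n/1024$. For $s=0$, this holds without any memory restriction.*

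*Proof.* Fix $K$ and a scale $i$. Form $Y$ by placing $1+\lfloor r_i/(32h)\rfloor$ points, spaced $8h$ apart, on each occupied slot of that scale. By (8), $h\le r_i/16$. So $Y$ is $8h$-separated, and each ball $B_y$ lies in the zone of its slot. Also $|Y|\ge G_ir_i/(32h)\ge\beta/h$.

All these slots carry equally many points. By Lemma 3, with probability at least $\frac12$ the learner touches at least $G_i/2$ occupied zones of scale $i$. Now average over $K$ and apply Lemma 4. With probability at least $\frac14$, it touches more than $nG_i/32\ge\max\{1,4^i/64\}$ zones of scale $i$. On this event, scale $i$ contributes at least $1/256$ to (9). Summing over the $n$ scales gives the bound.

If $s=0$, there is only one starting state, so the proof of Lemma 4 needs no memory restriction. ∎

We now derive the two terms of the theorem. Use (6) with $z=1$ and $\beta=1/(64n)$. The requirement $\kappa\ge2^{18}/\beta$ holds because $\kappa\ge\log^3T$. The condition $h_p\le2^{\ell/2}T^{-1/3}$ reads
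$$4^p\le\frac{\ell}{4\log\kappa}.\tag{10}$$

For the first term, build the instances with the parameter $W=1$, whatever the learner's actual memory. Their value of $\ell$ is at least $\frac13\log T\ge4\log\kappa$, so $p=0$ satisfies (10). Lemma 5 with $s=0$ gives travel $\Omega(\log T)$ on some $\mu_K$.

For the second term, use the actual $W$. If $\ell<4\log\kappa$, this term is $O(\ell)=O(\log T)$ and is already covered. Otherwise $\Omega(\log(1+\ell/\log\kappa))$ indices satisfy (10). Their windows are disjoint, and each costs $\Omega(\ell)$ by Lemma 5. Some $K$ attains the average total travel. The larger of the two lower bounds is at least half their sum, which proves the claim.

### B.2 Upper Bound

Let $J_1=\lceil\log(6T^{1/3}/\kappa)\rceil$. For a large constant $c_0$, let $J_0\ge0$ be the largest integer at most $J_1$ with $c_02^{J_0}\log T\le W$.

**Building a map.** Start with a list containing only the root. For $j=1,\dots,J_0$, probe all children of the listed nodes along a shortest tour. Then replace the list by the children with $\hat\mu_Q+2r_Q\ge v$.

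A node containing $x^*$ always survives, so $v\ge\mu^*-3\cdot2^{-j}$ after level $j$. Survivors thus have $\Delta(x_Q)\le6r_Q$, and their children $Q'$ have $\Delta(x_{Q'})\le13r_{Q'}$. All probed nodes are good. By (1), level $j$ has $O(2^j)$ of them, so the lists fit in memory. If a list overflows, which happens only off the clean event, the learner stops moving.

The good corners of level $j$ lie within $18C2^{-j}$ of the curve $\gamma$. Following $\gamma$ with a detour to each gives a tour of length $O(1)$, and a shortest tour is no longer. This stage therefore travels $O(\log T)$. It probes each good node at most once, so its regret is $O(T^{2/3}\log T)$.

**Continuing below the map.** If $J_0=J_1$, play $y$ until the end. Otherwise run Algorithm 2 from $J=J_0$, keeping $(y,v)$, with two changes:

- Each walk treats the listed nodes as roots and visits them along a shortest tour.
- Step 3 truncates $k$ to at most $J_1-J$. Once $J=J_1$, the learner plays $y$ until the end.

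The roots are good, one of them contains $x^*$, and the invariant holds initially. So the analysis of Appendix A.1 applies within this forest, with $O(1)$ extra travel per walk. This extra cost is absorbed because $b\ge1$. Playing $y$ at depth $J_1$ costs at most $3T2^{-J_1}\le\frac12\kappa T^{2/3}$. All other regret is $o(T^{2/3}\log^3T)$, so the regret requirement holds.

It remains to bound the travel when $J_0<J_1$. Put $H=\frac13\log T-J$. By the maximality of $J_0$, initially
$$H\le\ell+\log\log T+O(1)\le\ell+\log\kappa-4.$$
In particular $J_1-J_0\le\ell$. The good nodes of each level have weight $O(1)$, so by Lemma 2 a phase costs $O(\min\{\ell,J+1\})$.

The last phase costs $O(\ell)=O(\log T)$. Along the phases with $k\ge J/(2d)$, the values of $J$ grow geometrically, so these phases cost $O(\log T)$ in total.

In any other phase, $J<J_1$ gives $H\ge\log\kappa-3$. Since $\Gamma=O(4^J)$, we have $\log\rho\ge3H-O(1)\ge2H$. By (3), the phase reduces $H$ by at least $H/(2d+4)$. There are therefore $O(1+\log(1+\ell/\log\kappa))$ such phases, each costing $O(\ell)$. Adding the contributions proves the theorem. ∎

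## C Proof of Theorem 3

**A simple algorithm.** Start with $v=0$ and let $k=\lfloor(\log\log T)/d\rfloor$. For $J=0,k,2k,\dots$, set $u\leftarrow v$ and run Walk$(J+k,u,2)$. This uses $O(\log T)$ bits.

By Lemma 1(b), each completed walk probes a level-$(J+k)$ node containing $x^*$. So the invariant of Appendix A.1 holds, and only $O(\log T/k)$ walks start within the horizon. By Lemma 1(a), the visited nodes of level at most $J$ are good.

Charge each probe at such a level to its own node, and each deeper probe to its level-$J$ ancestor. In one walk, a good node $Q$ is charged $O(2^{(d+2)k}r_Q^{-2}\log T)=O(r_Q^{-2}\log^4T)$ pulls, each with gap at most $19r_Q$.

Let $J^\circ$ attain the minimum in $\Phi(\mu)$. Pulls charged to levels beyond $J^\circ$ cost at most $19T2^{-J^\circ}$ in total. By (1), the others cost $O(\Phi(\mu)\log^4T)$ per walk. The regret is thus $o(\Phi(\mu)\log^5T)$, uniformly in $\mu$.

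For $d=1$, each walk travels at most $2$. On a ridge, its nodes of level at most $J$ have weight $O(\log T)$, and its deeper nodes have weight $O(2^{dk})=O(\log T)$. Multiplying by the number of walks gives both small-memory upper bounds.

With unrestricted memory, continue the map-building stage of Appendix B.2 until the horizon. It probes each good node at most once and travels $O(1)$ at each of $O(\log T)$ levels. Its regret is $O(\Phi(\mu)\log T)$ and its travel is $O(\log T)$.

**Lower bounds.** On ridges $\Phi(\mu)=O(T^{2/3})$, so the bound $\Omega(\log T)$ for unrestricted memory follows from Appendix B.1.

For (i), take the base instance $\mu\equiv\frac12$, let $Y$ be a grid of spacing $8h$, and put $\beta=\frac18$ and $\eta=\frac13$. For (ii), take the random base instance (2) and $\beta=1/(64n)$. In both cases consider heights with
$$T^{1-3\eta/4}\le h^{-3}\le T/\log^{a+1}T.$$
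These satisfy $h\le T^{-1/4}$. In case (ii) they also satisfy $h\le2^{\ell/2}T^{-1/3}$, because $\ell\ge\eta\log T$.

A bump of height $h$ has covering numbers $O(1/r)$ for $h\le r\le1$. By (5), its covering numbers are at most $2^d$ for $r<h$. Taking $J=\lceil\frac12\log T\rceil$ gives $\Phi=O(\sqrt T+h^{-2})=O(h^{-2})$.

Lemmas 3 and 5 therefore apply with $R=ch^{-2}\log^aT$, for a constant $c\ge1$, and with the window
$$\big(\lfloor2^{-13}\beta h^{-3}\rfloor,\ \lfloor18c\,h^{-3}\log^aT\rfloor\big].$$
Let $h^{-3}$ run through a geometric sequence with ratio $\log^{a+2}T$. Since $1/\beta=O(\log T)$, this gives $\Omega(\log T/\log\log T)$ disjoint windows.

In case (i), playing in more than half of the balls requires travel at least $\frac12-12h\ge\frac14$. By Lemma 3, each window costs at least $\frac18$ in expectation. In case (ii), each window costs $n/1024=\Omega(\log T)$ on average over $K$, by Lemma 5. Summing over the windows completes the proof. ∎
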